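\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{propo}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newcommand{\mB}{m_{\mathcal B}}
\newcommand{\mI}{m_{\mathcal I}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{\LARGE\bf Velocity-aided Attitude Estimation with a Biased Gyrometer:\\ Sharp Conditions for Asymptotic Magnetic Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The roll and pitch of an accelerated rigid body are estimated from a gyrometer with an unknown constant bias, an exact accelerometer, an exact body-fixed velocity sensor and a magnetometer. The Earth is flat and non-rotating, and no excitation is assumed. Bounds $B$, $V$, $\iota$ and $\delta$ are given on the bias, the speed, the inclination and the time-varying angular error of the magnetometer. We prove that roll and pitch can be recovered asymptotically along all such motions, for every bound on the angular rate, if and only if two conditions hold. First, $\min\{\iota,\arcsin\min(1,BV/g)\}+\delta$ is smaller than the angle between the magnetic field and the vertical. Second, either $\delta=0$ or $\iota\le45^\circ$. Two finite-dimensional observers cover this whole region. For $\delta=0$, a constant-gain observer converges globally and exponentially. For $\delta>0$, an optimization-based observer drives the roll, pitch and bias errors to zero like $1/t$ although the disturbance persists, and this worst-case order is optimal.
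\end{abstract}

\section{Introduction}

A vehicle that accelerates for long periods cannot read the vertical off its accelerometer. A standard remedy is to measure its linear velocity in the body-fixed frame. For this set of sensors, Bonnabel, Martin and Rouchon \cite{bmr08} gave a locally convergent invariant observer. Hua, Martin and Hamel \cite{hmh14,hmh16} then obtained two global properties. Their observers converge almost globally along \emph{every} trajectory, and their roll and pitch estimates do not depend on the magnetometer, which is the least reliable sensor. Later work has added global exponential convergence \cite{mshh16}, two-stage designs \cite{bbcc20} and intermittent measurements \cite{wt21}. These theorems assume an unbiased gyrometer, and \cite{mshh16} names biases as a next step.

Gyro bias has been treated in neighbouring settings. The filters of \cite{mhp08,ms10,hua14} estimate it when accelerations are weak, and the last two are designed to limit the effect of the magnetometer on roll and pitch. The observers of \cite{grip15,bt17} use Earth-fixed aiding, and their convergence proofs require an exact magnetometer and a specific acceleration that is not collinear with the field. Other results identify the bias from a single direction \cite{ywz23} or from a Doppler log \cite{pw15}, provided that the vehicle maneuvers. To our knowledge, it was not known whether the two properties of \cite{hmh14} survive a gyro bias.

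This paper answers that question. In their original form they are incompatible: an estimator that ignores the magnetometer cannot tell a left turn from a right turn. One may still ask that a persistent magnetic disturbance leave \emph{no asymptotic error} in roll and pitch. Let the bias, the speed, the inclination and the angular error of the magnetometer be bounded by $B$, $V$, $\iota$ and $\delta$. Let $\theta$ be the angle between the magnetic field and the vertical line, and set
\begin{equation}\label{eta}
\eta\triangleq\min\{\iota,\ \arcsin\min(1,BV/g)\}.
\end{equation}
With exact accelerometer and velocity readings, we show that roll and pitch can be recovered along all these motions, for every bound on the angular rate, exactly when
\begin{align}
&\eta+\delta<\theta, \tag{C1}\label{C1}\\
&\delta=0\quad\text{or}\quad\iota\le\pi/4. \tag{C2}\label{C2}
\end{align}
The convergence is exponential if $\delta=0$. If $\delta>0$, the optimal worst-case error is of order $1/t$.

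The angle $\pi/4$ has a geometric origin. A wrong bias that explains the inertial and velocity data differs from the true one by a body-fixed vector, and this vector must come close to the vertical again and again. If the inclination is at most $\pi/4$, it can then swing no further than the horizontal. The wrong bias therefore produces a yaw drift of constant sign, which any compass with a bounded error eventually exposes. Beyond $\pi/4$, a fast periodic maneuver can cancel the drift forever.

\section{Preliminary Material}

\subsection{Notation}
\noindent$\bullet$ The canonical basis of $\mathbb R^3$ is $(e_1,e_2,e_3)$, and $e_3$ points down. We write $x_\times$ for the matrix of $x'\mapsto x\times x'$ and $R_i(s)\triangleq\exp(se_{i\times})$. We set $\mathcal C_s\triangleq\{x\in S^2:\angle(x,e_3)\le s\}$ and $\mathbb B\triangleq\{c\in\mathbb R^3:|c|\le B\}$.

\noindent$\bullet$ The attitude is $R\in\mathrm{SO}(3)$. The linear and angular velocities in the body-fixed frame are $v$ and $\omega$. Roll and pitch are encoded by $\gamma\triangleq R^Te_3$, and the \emph{inclination} is $\angle(\gamma,e_3)$.

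\noindent$\bullet$ The nominal direction of the magnetic field is $\mI\in S^2$, with $|\mI\times e_3|=\sin\theta$ and $\theta\in(0,\pi/2]$. The TRIAD rotation $\mathcal T(x,x')$ \cite{so81} maps the directions of $x$ and $x\times x'$ to those of $e_3$ and $e_3\times\mI$. It is set to $I$ when $x\times x'=0$. Thus $R=\mathcal T(\gamma,R^T\mI)$.

\noindent$\bullet$ If $\gamma\ne-e_3$ and $q$ is a unit quaternion of $R$, the \emph{yaw} is $\psi(R)\triangleq2\arg(q_0+iq_3)$ modulo $2\pi$. This is the fused yaw of \cite{ab15}. Multiplying $R$ by $R_3(s)$ on either side adds $s$ to it. From $\dot q=q\omega/2$ and
$\gamma+e_3=2(q_1q_3-q_0q_2,\ q_2q_3+q_0q_1,\ q_0^2+q_3^2)$, one gets
\begin{equation}\label{yaw}
\dot\psi=\omega\cdot(\gamma+e_3)/(1+\gamma_3).
\end{equation}

\begin{lem}\label{lem:yaw}
There is a smooth function $A$ on $\mathcal C_{\pi/3}\times\mathcal C_{\pi/3}$, with $|A(x,x')|\le C_A|x'-x|$, such that any two attitude trajectories with $\gamma,\gamma'\in\mathcal C_{\pi/3}$ satisfy
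\[
\dot\psi-\dot\psi'=\frac{(\omega-\omega')\cdot(\gamma+\gamma')}{1+\gamma\cdot\gamma'}+\frac{d}{dt}A(\gamma,\gamma').
\]
\end{lem}
\begin{proof}
The angle $\psi(R)-\psi(R')-\psi(RR'^T)$ is defined because $\gamma\cdot\gamma'\ge-1/2$. It does not change when $R$ or $R'$ is multiplied on the left by $R_3(s)$, so it depends only on $(\gamma,\gamma')$. The product of the caps is simply connected. Hence this angle lifts to a smooth real function $A$ that vanishes on the diagonal. Finally, $RR'^T$ has angular velocity $R'(\omega-\omega')$ and vertical $R'\gamma$, and \eqref{yaw} gives the formula.
\end{proof}

\subsection{System Equations and Measurements}
As in \cite{hmh14}, the body obeys
\begin{equation}\label{sys}
\dot v=v\times\omega+a+g\gamma,\qquad \dot R=R\omega_\times,
\end{equation}
where $a$ is the specific acceleration. The measurements are $v$, $a$, a magnetic direction $\mB\in S^2$, and $\omega_m=\omega+b$ with $b$ constant and unknown.

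Fix $B,V,W>0$, $\iota\in(0,\pi]$ and $\delta\ge0$. A motion on $[0,\infty)$ is \emph{admissible} if $R$ and $v$ are locally absolutely continuous, $\mB$ is continuous, and
\begin{equation}\label{adm}
\begin{gathered}
|b|\le B,\qquad |v|\le V,\qquad |\omega|\le W,\\
\gamma\in\mathcal C_\iota,\qquad \angle(R\mB,\mI)\le\delta .
\end{gathered}
\end{equation}
No bound is placed on $a$, and the magnetic disturbance follows no model. The value $\iota=\pi$ leaves the attitude free. Below, $C$ denotes constants that may depend on these bounds and on the design parameters, but never on the motion.

We use the operator $Dx\triangleq\dot x+\omega_m\times x$. If $\dot Q=Q\omega_{m\times}$ with $Q\in\mathrm{SO}(3)$, then $\frac d{dt}(Qx)=Q\,Dx$. So $D$ is the ordinary derivative in a rotating frame, and it obeys the Leibniz rule for dot and cross products. System \eqref{sys} gives
\begin{equation}\label{sysD}
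Dv=b\times v+a+g\gamma,\qquad D\gamma=b\times\gamma .
\end{equation}
The difficulty comes from the term $b\times v$, through which a bias can imitate a tilt.

\section{Observer Design}

\subsection{Two Observers}
Condition \eqref{C1} is assumed throughout this section. We pursue two objectives, each along every admissible motion.

\smallskip
\noindent O.1) If $\delta=0$, estimate $R$ and $b$ exponentially.

\noindent O.2) If $\iota\le\pi/4$, estimate $\gamma$ and $b$ with no asymptotic error, whatever the magnetic disturbance allowed by \eqref{adm}.

\smallskip
We start with a filter that tests all candidate biases $c\in\mathbb B$ at once. It combines output injection \cite{ki83} with the filtering of regressors \cite{kr77}:
\begin{equation}\label{filter}
\left\{\begin{aligned}
Dp&=2c\times v+a+\xi+2ky\\
D\xi&=v\times(\omega_m\times c)-c\times(c\times v+a)+k^2y\\
y&\triangleq v-p,\qquad \Gamma\triangleq(\xi+c\times v)/g .
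\end{aligned}\right.
\end{equation}
Here $k>0$, and the filter is initialized so that $y=\Gamma=0$ at $t=0$. The solution is a polynomial of degree two in $c$, so \eqref{filter} is a finite system of differential equations for its coefficients. For $c=0$ it is the observer of \cite{mshh16}.

\begin{lem}\label{lem:filter}
With $\beta\triangleq c-b$ and $\tilde\Gamma\triangleq\Gamma-\gamma$, one has
\begin{equation}\label{err}
\left\{\begin{aligned}
Dy&=-2ky-g\tilde\Gamma-\beta\times v\\
gD\tilde\Gamma&=k^2y+g\beta\times\gamma-c\times(\beta\times v).
\end{aligned}\right.
\end{equation}
Uniformly in $c\in\mathbb B$, the pair $(y,\tilde\Gamma)$ is the sum of a \emph{forced part}, which solves \eqref{err} and is bounded by $C|\beta|$, and of a transient bounded by $Ce^{-kt/2}$. Moreover,
\begin{equation}\label{c0}
|\Gamma(t,0)-\gamma(t)|\le BV/g+2B/k+Ce^{-kt/2}.
\end{equation}
\end{lem}
\begin{proof}
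Equations \eqref{err} follow from \eqref{sysD}, \eqref{filter} and $Dc=\omega_m\times c$. In the frame $Q$ they form a time-invariant system with characteristic polynomial $(s+k)^2$ and an input bounded by $C|\beta|$. The forced part is its solution with zero initial state. For $c=0$, the forced part of $Q\tilde\Gamma$ is
\[
k^2te^{-kt}*Q(b\times v)/g-(1+kt)e^{-kt}*Q(b\times\gamma).
\]
The two kernels are nonnegative, with integrals $1$ and $2/k$.
\end{proof}

Fix $\eta_1\in(\eta,\theta-\delta)$ and define a \emph{coarse vertical} $\gamma_0$ as follows. If $\eta=\iota$, take $\gamma_0\triangleq e_3$ and any $k>0$. Otherwise $\sin\eta=BV/g$. In that case, take $k$ such that $BV/g+2B/k<\sin\eta_1$, and set $\gamma_0\triangleq\Gamma(t,0)$. In both cases there is a known time $t_1$ such that
\begin{equation}\label{coarse}
\angle(\gamma_0,\gamma)\le\eta_1,\quad 1-\sin\eta_1\le|\gamma_0|\le2\qquad(t\ge t_1).
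\end{equation}
The vector $D\gamma_0$ is also known, since it equals $\omega_m\times e_3$ or $k^2y(t,0)/g$.

\smallskip
\noindent$\bullet$ \emph{Observer 1 (for O.1).} Define
\begin{gather*}
\rho\triangleq\max\{|\mB\times\gamma_0|,\ (1-\sin\eta_1)\sin(\theta-\eta_1)\},\\
E\triangleq\mB\times\gamma_0/\rho,\qquad \ell\triangleq\gamma_0\times E/\rho .
\end{gather*}
Let $\mathrm{sat}$ be the saturation at $\pm\sin\eta_1/\sin\theta$. The observer is
\begin{equation}\label{obs1}
\left\{\begin{aligned}
D\hat v&=\hat b\times\hat v+a+g\hat\gamma+2k(v-\hat v)\\
D\hat\gamma&=\hat b\times\hat\gamma+(k^2/g)(v-\hat v)\\
D\hat m&=\hat b\times\mB+k(\mB-\hat m)\\
\dot{\hat\alpha}&=\ell\cdot\hat b-E\cdot D\gamma_0/\rho+\sigma\\
\dot{\hat b}&=k_1\hat m\times\mB+k_2\sigma\mB\\
\sigma&\triangleq k\big(\arcsin\mathrm{sat}(E\cdot\hat\gamma/\sin\theta)-\hat\alpha\big),
\end{aligned}\right.
\end{equation}
with gains $k_1,k_2>0$ and output $\hat R\triangleq\mathcal T(\hat\gamma,\mB)$. Only the value $c=0$ of \eqref{filter} is used. The first two lines are the observer of \cite{mshh16} with a corrected gyro signal. The loop through $k_1$ is standard (see, e.g., \cite{bso12}) and is blind to the bias along $\mB$. The new element is the scalar loop through $\hat\alpha$, which recovers that component.

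\smallskip
\noindent$\bullet$ \emph{Observer 2 (for O.2).} For $t\ge t_1$, let $\psi_m$ be a continuous determination of the compass angle $\psi(\mathcal T(\gamma_0,\mB))$, obtained by counting turns. Lemma~\ref{lem:compass} below shows that it exists. Introduce the $C^1$ functions
\[
f_1(s)\triangleq\begin{cases}\frac1{1+s},&s\ge0\\ 1-s,&s<0,\end{cases}
\qquad f_2(s)\triangleq\max\{0,\tfrac1{\sqrt2}-s\}^2,
\]
together with $H(x)\triangleq(x+e_3)f_1(x_3)$ and
\[
F(t,c)=(F_1,F_2)\triangleq\big((\omega_m-c)\cdot H(\Gamma),\ f_2(\Gamma_3)\big).
\]
By \eqref{yaw}, $F_1$ is the yaw rate predicted by the candidate $c$. The component $F_2$ penalizes inclinations above $\pi/4$.

Let $\bar F$ be obtained from $F$ by replacing $f_1,f_2$ with polynomials. Then $\bar F$ is a polynomial in $c$ of fixed degree. Let $\kappa$ be a Lipschitz constant of $c\mapsto(F-\bar F)(t,c)$ on $\mathbb B$, valid for all times and all admissible motions. The quadratic polynomial $\Gamma(t,\cdot)$ is uniformly bounded on $\mathbb B$, and therefore so is its gradient. By the Weierstrass theorem in $C^1$ on a compact interval, $\kappa$ can be made arbitrarily small.

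Fix a unit of time, choose $\lambda_0\in[0,k/2]$, and let $\lambda(t)\triangleq\lambda_0+2/(1+t)$. Starting from zero at $t_1$, the observer propagates the coefficients of two polynomials in $c$:
\begin{equation}\label{obs2}
\left\{\begin{aligned}
\dot J&=\lambda\big(|y|^2+(|\Gamma|^2-1)^2-J\big)\\
\dot Z&=\lambda\big(\bar F(t,c)+(F-\bar F)(t,\hat b)-(\dot\psi_m,0)-Z\big).
\end{aligned}\right.
\end{equation}
The second equation is integrated in the variable $Z+\lambda(\psi_m,0)$, so $\psi_m$ is never differentiated. With $t_j\triangleq t_1+j-1$, the outputs on $[t_j,t_{j+1})$ are
\begin{equation}\label{argmin}
\hat b\in\arg\min_{c\in\mathbb B}\,(J+|Z|^2)(t_j,c),\qquad \hat\gamma\triangleq\Gamma(t,\hat b).
\end{equation}
Before $t_1$ we take $\hat b=0$.

\subsection{Reduction to a Yaw Drift}
In this subsection $\iota\le\pi/4$, and $\psi(t)$ is a continuous determination of the true yaw. We first show that the compass never miscounts turns.

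\begin{lem}\label{lem:compass}
For $t\ge t_1$, $\psi_m$ is well defined, and $\psi_m-\psi$ is the sum of a constant and of a function bounded by $C$.
\end{lem}
\begin{proof}
Join $(\gamma,R^T\mI)$ to $(\gamma_0/|\gamma_0|,\mB)$ by moving each component along its shortest arc. By \eqref{adm} and \eqref{coarse}, this path stays in the compact set of pairs $(x,x')$ such that
\[
\angle(x,e_3)\le3\pi/4,\qquad |x\times x'|\ge\sin(\theta-\eta_1-\delta)>0.
\]
The circle-valued function $\psi\circ\mathcal T$ is smooth near that set. Its increment $d(t)$ along the path is thus continuous in $t$ and bounded by $C$. The continuous function $\psi_m-\psi-d$ takes values in $2\pi\mathbb Z$, so it is constant.
\end{proof}

Next consider a candidate $c=b+\epsilon u$, with $|u|=1$, whose vertical is $\Gamma=\gamma+\epsilon\zeta$. Its yaw rate error is $\dot\psi-F_1=\epsilon\Phi$, where
\begin{equation}\label{Phi}
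\Phi\triangleq u\cdot H(\gamma+\epsilon\zeta)-\omega\cdot\int_0^1\nabla H(\gamma+s\epsilon\zeta)\,\zeta\,ds
\end{equation}
and $\nabla H$ is the Jacobian matrix. The next lemma treats candidates that fit the inertial and velocity data exactly. It includes the infinitesimal case $\epsilon=0$.

\begin{lem}\label{lem:drift}
Let $L\triangleq V/g$. There is $T>0$ with the following property. Let $\epsilon\in[0,2B]$ and $u\in S^2$. Let $\gamma,\zeta$ be Lipschitz on $[0,T]$, with $\gamma$ and $\gamma'\triangleq\gamma+\epsilon\zeta$ in $\mathcal C_{\pi/4}$, and assume that
\begin{gather}
\dot\gamma=\gamma\times\omega,\quad \dot\zeta=\zeta\times\omega+u\times\gamma',\quad|\omega|\le W,\label{tw1}\\
\zeta\cdot u=0,\qquad\zeta\cdot(\gamma+\gamma')=0,\qquad|\zeta|\le L.\label{tw2}
\end{gather}
Then $u_3\ne0$ and $\operatorname{sign}(u_3)\int_0^T\Phi\,dt\ge2$.
\end{lem}
\begin{proof}
Let $h\triangleq(\gamma+\gamma')/2$ and $n\triangleq h/|h|$. Since $h_3\ge1/\sqrt2$, we have $1/\sqrt2\le|h|\le1$ and $n\in\mathcal C_{\pi/4}$. By \eqref{tw1}, $\dot\gamma'=\gamma'\times(\omega-\epsilon u)$. Hence $|\dot n|\le\sqrt2(W+B)$.

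\emph{Step 1: the drift.} If $\epsilon>0$, then $\gamma,\gamma'$ are the verticals of two attitude trajectories with angular velocities $\omega$ and $\omega-\epsilon u$, and $\epsilon\Phi=\dot\psi-\dot\psi'$. As $1+\gamma\cdot\gamma'=2|h|^2$, Lemma~\ref{lem:yaw} gives
\begin{equation}\label{step1}
\Big|\int_0^T\Phi\,dt-\int_0^T\frac{u\cdot n}{|h|}\,dt\Big|\le2C_AL.
\end{equation}
If $\epsilon=0$, let $\gamma^s$ solve $\dot\gamma^s=\gamma^s\times(\omega-su)$, starting from the unit vector along $\gamma(0)+s\zeta(0)$. Since $\zeta(0)\perp\gamma(0)$, the quotient $(\gamma^s-\gamma)/s$ tends uniformly to $\zeta$ as $s\to0$. Apply Lemma~\ref{lem:yaw} to $(\gamma,\gamma^s)$, divide by $s$ and let $s\to0$. This proves \eqref{step1} again.

\emph{Step 2: $u$ returns to the vertical.} Consider an interval on which $u\times h\ne0$, and let $\nu\triangleq u\times h/|u\times h|$. By \eqref{tw2}, $\zeta$ is a multiple of $\nu$, so $\zeta\cdot\dot\nu=0$. Using $\gamma'=h+\epsilon\zeta/2$, we get
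\[
\tfrac d{dt}(\zeta\cdot\nu)=\nu\cdot\big(\zeta\times\omega+u\times h+\tfrac\epsilon2u\times\zeta\big)=|u\times h|.
\]
The integral of $|u\times h|$ over such an interval is therefore at most $2L$. Since $2\sqrt2<3$, every interval of length $\tau$ contains a time at which
\begin{equation}\label{step2}
|u\times n|\le3L/\tau .
\end{equation}

\emph{Step 3: the sign.} Suppose $\tau\ge6L$. At a time given by \eqref{step2}, one of $\pm u$ is within the angle $\arcsin(3L/\tau)\le\pi/6$ of $n$. Its angle with $e_3$ is at most $\pi/4+\arcsin(3L/\tau)<\pi/2$. Hence $u_3\ne0$, and the vector in question is $u^*\triangleq\operatorname{sign}(u_3)u$.

Take $\tau=T\ge6L$. Since $n$ stays in $\mathcal C_{\pi/4}$, it follows that $u^*\cdot n\ge-3L/T$ on all of $[0,T]$. Now take $\tau=6L$. Every interval of that length contains a time at which $u^*\cdot n\ge\sqrt3/2$. By the bound on $\dot n$, the positive part of $u^*\cdot n$ has integral at least $c_0=c_0(L,W,B)>0$ on each such interval. With \eqref{step1}, this yields
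\[
\operatorname{sign}(u_3)\int_0^T\Phi\,dt\ge c_0\lfloor T/(6L)\rfloor-3\sqrt2L-2C_AL,
\]
which is at least $2$ for large $T$.
\end{proof}

We now extend this to all candidates. A wrong bias must either leave a residual or make the yaw drift, in proportion to its error.

\begin{propo}\label{prop:key}
Let $r\triangleq|y|+\big||\Gamma|^2-1\big|+F_2$. For $c\in\mathbb B$, let $\varsigma\in\{-1,1\}$ be the sign of $(c-b)_3$, with $\varsigma=1$ if this number is zero. There is $\Lambda>0$ such that, for all admissible motions, all $c\in\mathbb B$ and all $0\le s\le t$,
\begin{equation}\label{key}
\int_s^t\Big(\Lambda r+\varsigma(\dot\psi-F_1)-\frac{|c-b|}T\Big)d\tau\ge-C.
\end{equation}
\end{propo}
\begin{proof}
For fixed $\Lambda$, the transient of Lemma~\ref{lem:filter} changes the integral by at most $C$. We may thus replace $(y,\tilde\Gamma)$ by its forced part. The integrand is bounded, so it suffices to find $\Lambda$ such that
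\begin{equation}\label{window}
\int_I\big(\Lambda r+\varsigma(\dot\psi-F_1)\big)d\tau\ge|c-b|
\end{equation}
on every interval $I$ of length $T$. Both sides vanish if $c=b$.

Suppose that for each $\Lambda=1,2,\dots$ some motion, candidate and interval violate \eqref{window}. Shift the intervals to $[0,T]$. Omitting the index of the sequence, set
\[
\epsilon\triangleq|c-b|>0,\quad u\triangleq\beta/\epsilon,\quad\zeta\triangleq\tilde\Gamma/\epsilon,\quad\bar y\triangleq y/\epsilon.
\]
By Lemma~\ref{lem:filter} and \eqref{err}, the functions $\gamma,\zeta,\bar y$ are uniformly bounded and uniformly Lipschitz. In particular $\Phi$ is bounded. The failure of \eqref{window} then gives
\begin{equation}\label{fail}
\int_0^T\frac r\epsilon\,d\tau\to0,\qquad\varsigma\int_0^T\Phi\,d\tau\le1.
\end{equation}

Pass to a subsequence along which $\varsigma$ is constant, $b,c,\epsilon,u$ converge, $\gamma,\zeta,\bar y$ converge uniformly, and $\omega,v$ converge weakly-$*$ in $L^\infty$. The equation $\dot\gamma=\gamma\times\omega$, the system \eqref{err} divided by $\epsilon$, and the function \eqref{Phi} are affine in $(\omega,v)$, with uniformly convergent coefficients. So these equations, the bounds on $\omega$ and $v$, and the inequality in \eqref{fail} pass to the limit.

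Let $\gamma'\triangleq\gamma+\epsilon\zeta$ in the limit. The first part of \eqref{fail} gives $\bar y=0$, $\zeta\cdot(\gamma+\gamma')=0$ and $f_2(\gamma'_3)=0$. Thus $\gamma'\in\mathcal C_{\pi/4}$. The first line of \eqref{err} becomes $g\zeta=v\times u$, whence $\zeta\cdot u=0$ and $|\zeta|\le L$. The second line becomes $D\zeta=u\times\gamma+c\times\zeta$, which is the equation for $\zeta$ in \eqref{tw1}. Lemma~\ref{lem:drift} therefore applies. It gives $u_3\ne0$, so that $\varsigma=\operatorname{sign}(u_3)$, and $\varsigma\int_0^T\Phi\,d\tau\ge2$. This contradicts \eqref{fail}.
\end{proof}

\subsection{Convergence Analysis for Observers 1 and 2}

\begin{theo}\label{th1} (Observer 1)--
Assume that $\delta=0$ and $\eta<\theta$, and choose $k$ as above. For every $k_1>0$ and every small enough $k_2>0$, there is $\mu>0$ such that
\[
|\hat b-b|+|\hat\gamma-\gamma|+|\hat v-v|+\|\hat R-R\|\le Ce^{-\mu t}
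\]
along every admissible motion and from every initial state of the observer. The rate $\mu$ is independent of that state, and $C$ depends on it only through a bound on the initial errors and on $|\hat\alpha(0)|$.
\end{theo}
\begin{proof}
Write $m\triangleq\mB=R^T\mI$, so that $Dm=b\times m$ and $|\dot m|\le W$. We first consider $t\ge t_1$. By \eqref{coarse}, $\rho=|m\times\gamma_0|$. Hence $|E|=1$, $|\ell|\le C$ and $\ell\cdot m=1$.

Let $\alpha$ be the oriented angle about $m$ from the projection of $\gamma_0$ on $m^\perp$ to that of $\gamma$. Then $\sin\theta\sin\alpha=E\cdot\gamma$, and $|E\cdot\gamma|\le\sin\eta_1$ because $E\perp\gamma_0$. The same bound holds while the direction of $\gamma_0$ is moved to $\gamma$ along the shortest arc. By continuity,
\[
|\alpha|\le\arcsin(\sin\eta_1/\sin\theta)<\pi/2,
\]
and so $\alpha=\arcsin\mathrm{sat}(E\cdot\gamma/\sin\theta)$. In the inertial frame, $Rm$ and $R\gamma$ are constant, and the derivative of $R\gamma_0$ is $R(D\gamma_0-b\times\gamma_0)$. Therefore
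\[
\dot\alpha=-E\cdot(D\gamma_0-b\times\gamma_0)/\rho=\ell\cdot b-E\cdot D\gamma_0/\rho .
\]

Denote by $\tilde v,\tilde\gamma,\tilde m,\tilde\alpha,\tilde b$ the estimates minus the true values. They satisfy
\begin{align*}
(D-\hat b_\times)\tilde v&=-2k\tilde v+g\tilde\gamma+\tilde b\times v,\\
(D-\hat b_\times)\tilde\gamma&=-(k^2/g)\tilde v+\tilde b\times\gamma,\\
D\tilde m&=-k\tilde m+\tilde b\times m,\\
\dot{\tilde\alpha}&=\ell\cdot\tilde b+\sigma,\qquad |\sigma+k\tilde\alpha|\le C|\tilde\gamma|,\\
\dot{\tilde b}&=k_1\tilde m\times m+k_2\sigma m .
\end{align*}
Let $x\triangleq(\tilde v,\tilde\gamma,\tilde\alpha)$, and let $\tilde b_\perp$ be the projection of $\tilde b$ on $m^\perp$. In the next estimates, $C$ is independent of $k_2\le1$.

The term $\hat b_\times$ does not affect the derivatives of dot products of $\tilde v$ and $\tilde\gamma$. The equations for $x$ are thus a stable cascade driven by $\tilde b$. Hence there are $c_1>0$ and a positive definite combination $\mathcal L_0$ of $|\tilde v|^2$, $\tilde v\cdot\tilde\gamma$, $|\tilde\gamma|^2$ and $\tilde\alpha^2$ such that
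\[
\dot{\mathcal L}_0\le-c_1|x|^2+\tfrac14|\tilde b|^2 .
\]

Next set $b^*\triangleq\tilde b-k_2\tilde\alpha m$. This removes $\sigma$:
\[
\dot b^*=k_1\tilde m\times m-k_2(\ell\cdot\tilde b)m-k_2\tilde\alpha\dot m .
\]
Let $\mathcal L_1\triangleq\frac12|b^*|^2+\frac{k_1}2|\tilde m|^2$. Using $\dot m\perp m$ and $\ell\cdot\tilde b=m\cdot\tilde b+\ell\cdot\tilde b_\perp$, we find
\begin{align*}
\dot{\mathcal L}_1={}&-kk_1|\tilde m|^2-k_2(m\cdot b^*)(\ell\cdot\tilde b)-k_2\tilde\alpha\,\dot m\cdot\tilde b_\perp\\
\le{}&-kk_1|\tilde m|^2-k_2|\tilde b|^2\\
&+Ck_2(|\tilde b|+|x|)|\tilde b_\perp|+Ck_2^2|x||\tilde b| .
\end{align*}
Finally, since $\omega_m$ is bounded, $\mathcal L_2\triangleq-\tilde m\cdot(\tilde b\times m)$ satisfies
\[
\dot{\mathcal L}_2\le-|\tilde b_\perp|^2+C|\tilde m|(|\tilde b|+|x|+|\tilde m|).
\]

Let $\mathcal L\triangleq\mathcal L_1+k_2(\mathcal L_0+N\mathcal L_2)$ and $X\triangleq(\frac34|\tilde b|^2+c_1|x|^2)^{1/2}$. For a constant $C_1$ independent of $N$ and $k_2$,
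\begin{align*}
\dot{\mathcal L}\le{}&-kk_1|\tilde m|^2+k_2\big[-X^2+C_1X|\tilde b_\perp|-N|\tilde b_\perp|^2\\
&\qquad+C_1N|\tilde m|(X+|\tilde m|)+C_1k_2X^2\big].
\end{align*}
With $N=C_1^2$, Young's inequality gives
\[
\dot{\mathcal L}\le-\big(kk_1-k_2(C_1^3+C_1^6)\big)|\tilde m|^2-k_2(\tfrac12-C_1k_2)X^2 .
\]
For small $k_2$, both $\mathcal L$ and $-\dot{\mathcal L}$ are uniformly positive definite in $(\tilde b,\tilde m,x)$. The errors thus decay exponentially after $t_1$.

On $[0,t_1]$, the variables $(\hat m,\hat\alpha,\hat b)$ solve a linear system with bounded coefficients and bounded input. They remain bounded, and then so do $\tilde v$ and $\tilde\gamma$. A different initialization of \eqref{filter} changes only these bounds and the time $t_1$, which Observer~1 does not use. Lastly, $\mathcal T$ is bounded, and smooth near $(\gamma,m)$, so $\|\hat R-R\|\le C|\tilde\gamma|$.
\end{proof}

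\begin{theo}\label{th2} (Observer 2)--
Assume that $\iota\le\pi/4$ and $\eta+\delta<\theta$. Let $K\triangleq T\sqrt{3\Lambda^2+1}$, and choose $\bar F$ so that $\kappa\le1/(17K)$. Then, along every admissible motion,
\begin{equation}\label{rate}
|\hat b-b|+|\hat\gamma-\gamma|\le C\Big(\lambda_0+\frac1{1+t}\Big),
\end{equation}
with $C$ independent of $\lambda_0\in[0,k/2]$. In particular, for $\lambda_0=0$ the roll, pitch and bias errors tend to zero.
\end{theo}
\begin{proof}
The errors are bounded before $t_1$, so let $t\ge t_1$. Set $w(t)\triangleq(1+t)^2e^{\lambda_0t}$, so that $\lambda=\dot w/w$, and define
\[
\av f(t)\triangleq\frac1{w(t)}\int_{t_1}^t\dot w(s)f(s)\,ds .
\]
This is the solution of $\dot z=\lambda(f-z)$ with $z(t_1)=0$. We have
\begin{equation}\label{avg}
0\le1-\av1\le C\lambda,\quad\av{e^{-kt}}\le C\lambda^2,\quad\av\lambda\le2\lambda .
\end{equation}
The first two bounds follow from $1/w\le\lambda^2/4$ and $\lambda_0\le k/2$. The third follows from $\dot w/(1+s)\le2\frac d{ds}[(1+s)e^{\lambda_0s}]$. Moreover, $\ddot w\ge0$ and
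\[
w(t)\av f=\dot w(t_1)\int_{t_1}^tf+\int_{t_1}^t\ddot w(s)\Big(\int_s^tf\Big)ds .
\]
Hence $\av f\ge-C\lambda$ whenever $\int_s^tf\ge-C$ for all $s\in[t_1,t]$. The same integration by parts and Lemma~\ref{lem:compass} give $|\av{\dot\psi_m-\dot\psi}|\le C\lambda$.

Let $Z^*(c)\triangleq\av{F(\cdot,c)-(\dot\psi,0)}$. Averaging the integrand of \eqref{key} and using \eqref{avg}, we obtain
\[
|c-b|/T\le\Lambda\sqrt{2J(c)}+\Lambda|Z_2^*(c)|+|Z_1^*(c)|+C\lambda .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{lower}
|c-b|\le K\big(J(c)+|Z^*(c)|^2\big)^{1/2}+C\lambda .
\end{equation}
At $c=b$, only the transient of Lemma~\ref{lem:filter} remains, and \eqref{avg} gives
\begin{equation}\label{upper}
J(b)+|Z^*(b)|^2\le C\lambda^2 .
\end{equation}
Write $\tilde b\triangleq\hat b-b$ and $\Delta\triangleq F-\bar F$. By \eqref{obs2},
\[
Z(c)-Z^*(c)=\av{\Delta(\cdot,\hat b)-\Delta(\cdot,c)}-(\av{\dot\psi_m-\dot\psi},0),
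\]
so that
\begin{equation}\label{approx}
|Z(c)-Z^*(c)|\le\kappa|c-b|+\kappa\av{|\tilde b|}+C\lambda .
\end{equation}

At time $t_j$, the cost \eqref{argmin} of $\hat b$ is at most that of $b$. Combining this with \eqref{lower}--\eqref{approx} yields
\[
(1-K\kappa)|\tilde b(t_j)|\le2K\kappa\av{|\tilde b|}(t_j)+C\lambda(t_j).
\]
Let $S_j$ be the supremum of $|\tilde b|/\lambda$ on $[t_1,t_j)$, with $S_1=0$. By \eqref{avg}, $\av{|\tilde b|}(t_j)\le2S_j\lambda(t_j)$. Also, $\lambda(t_j)\le2\lambda(t)$ on $[t_j,t_{j+1})$. Since $8K\kappa/(1-K\kappa)\le1/2$, we get
\[
S_{j+1}\le\max\{S_j,\ S_j/2+C\}.
\]
Thus $S_j\le2C$ for all $j$, which is the bound on $\tilde b$. The bound on $\hat\gamma-\gamma$ follows from Lemma~\ref{lem:filter} at $c=\hat b(t)$.
\end{proof}

\smallskip
\noindent\textbf{Remarks:}

1) Observer 2 uses the magnetometer only through Lemma~\ref{lem:compass}. Any continuous yaw reference with a bounded error can replace $\psi_m$.

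2) The two observers can be combined under the assumptions of Theorem~\ref{th2}. Take $\lambda_0=0$, and project the estimate $(\hat b,\hat\gamma)$ of Observer~1 onto the ball centered at that of Observer~2, with radius the right-hand side of \eqref{rate}. This ball contains $(b,\gamma)$, so the projection does not increase the error. The result converges exponentially when the field is undisturbed, and like $1/t$ otherwise.

\section{Necessity of the Conditions}

An \emph{estimator} is now any causal map from the measurements to $\hat\gamma(t)\in\mathbb R^3$, with no restriction on its memory or regularity. The first obstruction is the coordinated turn, long known to pilots for concealing the bank angle.

\begin{propo}\label{prop:turn}
For any $B,V,W,\iota>0$, the following hold.
\begin{enumerate}
\item No estimator that ignores $\mB$ achieves $\hat\gamma-\gamma\to0$ along all admissible motions.
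\item If $\delta>0$, then for every estimator and every large enough $t$, some admissible motion has $|\hat\gamma(t)-\gamma(t)|\ge\delta V/(3gt)$.
\end{enumerate}
\end{propo}
\begin{proof}
Take $\mu>0$ and $\phi\triangleq\arctan(\mu V/g)$. Consider the two motions $R^\pm(s)=R_3(\pm\mu s)R_1(\pm\phi)$, with $v=Ve_1$ and $b^\pm=\mp\mu\cos\phi\,e_3$. One has
\[
\gamma^\pm=(0,\pm\sin\phi,\cos\phi),\qquad\omega^\pm=\mu(0,\sin\phi,\pm\cos\phi).
\]
Both produce $\omega_m=\mu\sin\phi\,e_2$ and $a=-(g/\cos\phi)e_3$. Since $|b^\pm|=g\sin\phi/V$, both respect the bounds on $b,v,\omega,\gamma$ when $\mu\le W$ and $\phi\le\eta$. This holds for small $\mu$, which proves 1).

For 2), take $\mu=\delta/(2t)$. For large $t$ we have $\phi\le\delta/2$, so the reading $\mB=\mI$ is admissible for both motions on $[0,t]$. Extend it by $\mB(s)=R^\pm(s)^TR^\pm(t)\mI$ for $s>t$. The estimator returns the same $\hat\gamma(t)$ for both motions. One of the two errors is therefore at least $\sin\phi$, which exceeds $\delta V/(3gt)$ for large $t$.
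\end{proof}

\begin{propo}\label{prop:nec}
Assume that \eqref{C1} or \eqref{C2} fails. For every large enough $W$, there are two admissible motions with identical measurements on $[0,\infty)$ for which $\gamma'-\gamma$ is periodic and not identically zero.
\end{propo}
\begin{proof}
Suppose that two Lipschitz attitude trajectories $R,R'$ satisfy, for a constant $\beta\ne0$,
\begin{equation}\label{twin}
\omega-\omega'=\beta,\qquad\beta\cdot(\gamma'-\gamma)=0.
\end{equation}
Give them the biases $-\beta/2$ and $\beta/2$, and the common velocity $v\triangleq g\,\beta\times(\gamma'-\gamma)/|\beta|^2$. Then $g(\gamma'-\gamma)=v\times\beta$. By \eqref{sys}, the two motions have the same $v$, $\omega_m$ and $a$. Their speed is $g|\gamma'-\gamma|/|\beta|$. It remains to construct such pairs with a common $\mB$.

$\bullet$ \emph{Case $\eta+\delta\ge\theta$.} Let $\eta_0\triangleq\min(\eta,\theta)>0$, and fix the sign so that $\angle(\pm\mI,e_3)=\theta$. Let $n$ lie on the arc from $e_3$ to $\pm\mI$, at the angle $\eta_0$ from $e_3$. Then $\angle(\pm n,\mI)=\theta-\eta_0\le\delta$. Choose $R_0\in\mathrm{SO}(3)$ with $R_0e_3=n$, and set
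\[
R=R_0R_3(Bt),\qquad R'=R_0R_3(-Bt),\qquad\mB=\pm e_3 .
\]
Both inclinations equal $\eta_0$, so \eqref{twin} holds with $\beta=2Be_3$. Also $R\mB=R'\mB=\pm n$. Finally, $|\gamma'-\gamma|=2\sin\eta_0|\sin Bt|$, so the speed is at most $g\sin\eta_0/B\le V$. Both motions are admissible if $W\ge B$.

$\bullet$ \emph{Case $\delta>0$ and $\iota>\pi/4$.} Fix $\iota_0$ with $\pi/4<\iota_0<\min(\iota,\pi/2)$. Define
\[
M\triangleq R_2(\chi)R_3(\vartheta)R_2(-\iota_0),\qquad u\triangleq R_2(\iota_0)e_3,
\]
so that $Mu=(\sin\chi,0,\cos\chi)$. Starting from $\chi=\vartheta=0$, perform the following maneuver, in which every rotation has rate $W_0$. Raise $\chi$ to $2\iota_0$, wait for a time $\tau$, lower $\chi$ to $0$, and then increase $\vartheta$ by $\pi$. This lasts $P=\tau+(4\iota_0+\pi)/W_0$. Continue with
\[
\chi(t+P)=-\chi(t),\qquad\vartheta(t+P)=\vartheta(t)+\pi .
\]
The inclination of $M$ is $|\chi-\iota_0|$ when $\chi>0$, $|\chi+\iota_0|$ when $\chi<0$, and $\iota_0$ when $\chi=0$. It never exceeds $\iota_0$.

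For $\epsilon>0$, define $\phi$ and $\varrho$ by
\begin{gather*}
\dot\phi=\tfrac\epsilon2\sin\chi,\qquad\phi(0)=-\tfrac\epsilon4\textstyle\int_0^P\sin\chi\,dt,\\
\dot\varrho=\frac{\epsilon\cos\chi}{2\cos\phi},\qquad\varrho(0)=0 .
\end{gather*}
Then $\phi(t+P)=-\phi(t)$, $\phi(0)\ne0$ and $|\phi|\le\epsilon P/4$. Set
\[
R=R_3(\varrho)R_1(\phi)M,\qquad R'=R_3(-\varrho)R_1(-\phi)M,
\]
and $\mB=M^T\mI$. One computes
\begin{align*}
\omega-\omega'&=M^T(2\dot\phi,\ 0,\ 2\dot\varrho\cos\phi)=\epsilon u,\\
\gamma'-\gamma&=-2\sin\phi\,M^Te_2 .
\end{align*}
Thus \eqref{twin} holds with $\beta=\epsilon u$, and the speed is at most $gP/2$.

We now choose the parameters. Let $\tau_1\triangleq6/(W_0|\cos2\iota_0|)$, and take $W_0$ so large that $gP/2\le V$ for all $\tau\le\tau_1$. Since $\cos2\iota_0<0$, the quantity
\[
\int_0^P\cos\chi\,dt=\frac{2\sin2\iota_0+\pi}{W_0}+\tau\cos2\iota_0
\]
is positive for $\tau=0$ and negative for $\tau=\tau_1$. For small $\epsilon$, the same is true of $\varrho(P)$. So some $\tau\in(0,\tau_1)$ gives $\varrho(P)=0$. For this $\tau$ the function $\varrho$ is periodic, and $|\varrho|+|\phi|=O(\epsilon)$ uniformly in time.

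For both motions, the magnetic error is at most $|\varrho|+|\phi|$, the inclination is at most $\iota_0+|\phi|$, the bias has norm $\epsilon/2$, and the angular rate is at most $W_0+O(\epsilon)$. Both are admissible if $W>W_0$ and $\epsilon$ is small.
\end{proof}

We can now state the main result.

\begin{theo}\label{th3} (Solvability)--
Let $B,V>0$, $\iota\in(0,\pi]$, $\delta\ge0$ and $\theta\in(0,\pi/2]$. The following statements are equivalent.
\begin{enumerate}
\item For every $W>0$, some estimator achieves $\hat\gamma-\gamma\to0$ along every admissible motion.
\item For every $W>0$, some finite-dimensional observer achieves $\hat\gamma-\gamma\to0$ and $\hat b\to b$, uniformly over the admissible motions.
\item Conditions \eqref{C1} and \eqref{C2} hold.
\end{enumerate}
If they hold with $\delta=0$, the convergence can be made exponential. If they hold with $\delta>0$, the smallest achievable worst-case value of $|\hat\gamma(t)-\gamma(t)|$ is of exact order $1/t$.
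\end{theo}
\begin{proof}
Statement 2) implies 1), and 1) implies 3) by Proposition~\ref{prop:nec}. Assume 3). If $\delta=0$, apply Theorem~\ref{th1} with $\hat v(0)=v(0)$ and the other states of \eqref{obs1} initially zero. If $\delta>0$, apply Theorem~\ref{th2} with $\lambda_0=0$. This proves 2) and the upper bounds on the errors. The lower bound is Proposition~\ref{prop:turn}.
\end{proof}

\section{Numerical Example}
The thresholds can be evaluated for the magnetic field used in \cite{hmh14}, for which $\sin\theta\approx0.434$ and $\theta\approx25.7^\circ$. Take $B=0.05$~rad/s. With an exact magnetometer and unrestricted attitudes, the problem is solvable precisely for $V<g\sin\theta/B\approx85$~m/s. Now take $V=8$~m/s, $W=1$~rad/s and $\iota=45^\circ$, so that $\eta\approx2.3^\circ$. The turns of Proposition~\ref{prop:turn} force a worst-case asymptotic tilt error of at least $2.3^\circ$ on any estimator that ignores the magnetometer. Observer~2 has zero asymptotic tilt error under every continuous disturbance that deflects the field by at most $23^\circ$.

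\section{Conclusion}
A constant gyro bias makes it impossible to estimate roll and pitch along all motions without the magnetometer. With exact accelerometer and velocity readings, convergence without excitation and asymptotic rejection of magnetic disturbances remain possible, for every bound on the angular rate, exactly under \eqref{C1} and \eqref{C2}.

The results have two limits. The angle $45^\circ$ is sharp when the bound $W$ is arbitrary, and the critical inclination for one fixed $W$ is not determined here. Also, Observer~2 requires the global minimization of a polynomial in three variables, whose degree depends on a constant obtained by compactness. That constant has not been evaluated, and no simulations are reported.

\end{document}
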